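\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand\R{\mathbb{R}}
\newcommand\W{\mathcal{W}}
\newcommand\dist{\operatorname{dist}}
\newcommand\rk{\operatorname{rk}}
\newcommand\PSPACE{\operatorname{PSPACE}}
\newcommand\coREXP{\operatorname{coREXP}}
\newcommand\ROB{\operatorname{ROB}}

\title{Robustness of dynamical systems to perturbations of small energy.\\ Relating complexity to dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability is known to be decidable for computable Lipschitz systems on a box whose negative answers survive a small perturbation. It is in PSPACE when the dynamics is polynomial time computable and polynomially many bits describe the tolerated perturbation. In these statements a perturbation is measured by its largest error, so it may act at full strength forever. We ask what remains when it is measured by the $\ell^p$ norm of its sequence of errors, for example by its energy ($p=2$).

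We answer for discrete time systems on $[0,1]^d$ given by a Lipschitz, polynomial time computable map. The systems are seen as language recognizers, and robustness is required on the encoded inputs. Polynomial robustness characterizes PSPACE when $p>d$, and all computably enumerable languages when $1\le p<d$ or $p=d=1$. At the critical exponent $p=d\ge2$ it characterizes coREXP, exponential time with one-sided error, although neither the system nor the perturbation is random.

The critical upper bound rests on two facts. First, a system that tolerates perturbations of $\ell^d$ norm less than $\varepsilon$ also tolerates perturbations of amplitude $2^{-O(1/\varepsilon)}$, and this rate is optimal. Second, random sampling then finds a witness of non-reachability in time $2^{O(\log^3(1/\varepsilon))}$, whereas a deterministic algorithm that uses the dynamics as a black box needs $2^{\Omega(1/\varepsilon)}$ evaluations.
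\end{abstract}

\section{Introduction}

Very simple dynamical systems can simulate Turing machines, provided that their state is kept with infinite precision. A line of work going back to \cite{Fra99,AB01} shows that the resulting undecidability disappears for systems that are insensitive to small perturbations. Blanc and Bournez \cite{BB23} made this quantitative: if the tolerated perturbation is $2^{-q(n)}$ on instances of size $n$, for a polynomial $q$, then reachability is in $\PSPACE$, and this characterizes the class.

\paragraph*{Motivation related to verification.}
In these works the perturbed system may commit an error of size $\varepsilon$ at \emph{every} step. This makes robustness a strong hypothesis: even the identity map fails it, since its perturbed trajectories can drift anywhere. A common alternative is to give the disturbance a total budget, and to require $(\sum_t e_t^p)^{1/p}<\varepsilon$ of the successive errors $e_t$. The main case is $p=2$. It describes disturbances of finite energy, and the least energy needed to reach a set is, up to normalization, the quasipotential that governs rare events under small Gaussian noise \cite{FW}. Robustness to such perturbations is a weaker hypothesis. Does it still make verification possible, and at what cost?

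\paragraph*{Motivation related to models of computation.}
The conclusion of \cite{BB23} is that space corresponds to precision, or more generally to the logarithm of the size of an abstraction graph. The dimension of the system only affects constant factors there. One may ask whether this correspondence depends on the way errors are added up over time. We show that it does, and that the dimension is the threshold.

\paragraph*{Related work and main results.}
Let $\ROB(d,p)$ be the class of languages recognized by a Lipschitz, polynomial time computable map of $[0,1]^d$ in the following sense (Definition~\ref{def:rob}). Accepted inputs reach their target. Rejected inputs do not, even under perturbations of $\ell^p$ norm less than $2^{-q(n)}$. We prove (Theorem~\ref{th:main})
\[
\ROB(d,p)=\begin{cases}
\PSPACE & \text{if } d<p\le\infty,\\
\coREXP & \text{if } p=d\ge 2,\\
\Sigma^0_1 & \text{if } 1\le p<d \text{ or } p=d=1.
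\end{cases}
\]
Polynomial robustness to energy thus gives polynomial space on the line, randomized exponential time in the plane, and undecidability from dimension three on. The middle case is the main contribution.

The upper bound for $p=\infty$ is that of \cite{BB23}. Later works give characterizations by differential equations and completeness results \cite{BB24,Bla26,Bou26}, again with bounds on the amplitude of errors. Space bounds under persistent random noise are obtained in \cite{BSR15}. The view of robust systems as language recognizers is that of \cite{BGH10}.

In topological dynamics, $p=\infty$ corresponds to Conley's chains \cite{Con78} and $p=1$ to Easton's strong chains \cite{Eas78}; see \cite{AW17}. For $p=2$, the closest work is by Fathi, Figalli and Rifford \cite{FFR09}. For $C^2$ vector fields on compact manifolds of dimension at most two, and in dimension three under further hypotheses, they show that recurrence with arbitrarily small energy is the same as chain recurrence. Their proof uses a Sard-type lemma of Ferry \cite{Fer76}. That the dimension is the critical exponent in such lemmas goes back to Whitney's arc \cite{Whi35} and to Besicovitch and Schoenberg \cite{BS61}. So the location of the threshold is classical. These statements are qualitative, however, and to our knowledge the optimal rate and the complexity questions have not been considered.

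Section~\ref{sec:spread} proves a quantitative form of the geometric obstruction. Section~\ref{sec:systems} uses it to compare the measures of perturbations for arbitrary maps (Theorem~\ref{th:compare}), and deduces decidability and the $\PSPACE$ bound. At $p=d$, the precision required on a uniform grid is exponential, which only gives exponential space. Section~\ref{sec:critical} shows that much smaller witnesses exist and can be found by sampling (Theorem~\ref{th:random}). Section~\ref{sec:embed} proves the converse statements, using a system that follows a Peano curve with gaps, in the manner of the arcs of Osgood \cite{Osg03} and Whitney. Section~\ref{sec:final} collects the characterizations and proves that randomness cannot be avoided in the black box model.

\paragraph*{Preliminaries.}
The dimension $d$ is fixed and $X=[0,1]^d$. Norms, distances, balls and neighbourhoods refer to the sup norm $\|\cdot\|$. We write $|\cdot|$ for Lebesgue measure and $\ell(\cdot)$ for binary size. Constants may depend on $d$, $p$ and the system.

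A map $f:X\to X$ is \emph{feasible} if it is Lipschitz and $f(y)$ can be computed within $2^{-n}$, for rational $y$, in time polynomial in $n$ and $\ell(y)$. For Lipschitz maps this is polynomial time computability in the sense of \cite{Ko91}. A \emph{target} is the intersection with $X$ of an open rational ball centred in $X$.

$\Sigma_1^0$ is the class of computably enumerable (c.e.) languages. A language $L$ is in $\coREXP$ if some randomized Turing machine, running in time $2^{q(\ell(w))}$ for a polynomial $q$, always accepts the words $w\in L$, and rejects each $w\notin L$ with probability at least $1/2$.

\section{About spreading an interval in a cube}\label{sec:spread}

The following lemma does not involve any dynamics. It fails for $d=1$.

\begin{lemma}[Spreading]\label{lem:spread}
Let $d\ge2$. There is $C_0$, depending only on $d$, with the following property. Let $A$ be a finite union of intervals $(a,b]$, with $|A|=\alpha^d$ and $0<\alpha\le1$. Let $\delta>0$, and let $\gamma:A\to X$ have finite image and satisfy
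\begin{equation}\label{eq:spread}
|u-v|\le\big(\delta+\|\gamma(u)-\gamma(v)\|\big)^d\qquad\text{for all }u,v.
\end{equation}
Then $\delta\ge 2^{-C_0/\alpha}$.
\end{lemma}

\begin{proof}
Call $\gamma:(0,2^{kd}]\to\R^d$ \emph{$k$-spread} if it has finite image and satisfies \eqref{eq:spread} with $\delta=1$. Let $a_k2^{kd}$ be the infimum, over $k$-spread maps, of the volume of the closed $2^k$-neighbourhood of the image. Clearly $a_k\ge1$. We show that $a_k$ grows at least like $k^d$.

Fix a $k$-spread $\gamma$, with image $\Gamma$. For $z\in\R^d$ let $\rho(z)=1+\dist(z,\Gamma)$. Choose measurably a parameter $u(z)$ such that $\gamma(u(z))$ is a point of $\Gamma$ nearest to $z$. By \eqref{eq:spread},
\begin{equation}\label{eq:u}
|u(z)-u(z')|\le\big(\rho(z)+\rho(z')+\|z-z'\|\big)^d .
\end{equation}
For each $0\le j<k$, cut $(0,2^{kd}]$ into $2^{(k-j)d}$ intervals $J$ of length $w^d$, where $w=2^j$. Let $T_J$ be the closed $w$-neighbourhood of $\gamma(J)$, so that $|T_J|\ge a_jw^d$. Let
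\[
U_J=\{z:\ \rho(z)\le 3w,\ \dist(u(z),J)\le(12w)^d\}.
\]

\smallskip\noindent\emph{Claim 1: if a line parallel to an axis meets $T_J$, the integral of $\rho^{d-1}$ over its intersection with $U_J$ is at least $(w/2)^d$.}

Take $z_0$ on the line and in $T_J$. Then $\rho(z_0)\le2w$, and $\dist(u(z_0),J)\le(1+2w)^d\le(3w)^d$. Walk along the line in a fixed direction, with $\|z_{i+1}-z_i\|=\rho_i/2$, where $\rho_i=\rho(z_i)$. Stop at the least $n$ with $\sum_{i<n}\rho_i^d\ge w^d$. It exists because $\rho\ge1$.

On $[z_i,z_{i+1}]$ we have $\rho_i/2\le\rho\le3\rho_i/2$, and hence $|u(z)-u(z_i)|\le(3\rho_i)^d$ by \eqref{eq:u}. By minimality, $\rho_i<w$ for $i<n-1$. It follows that $\rho_{n-1}\le2w$ and $\sum_{i<n}\rho_i^d\le(3w)^d$. So on $[z_0,z_n]$ we have $\rho\le3w$ and $\dist(u(z),J)\le(3w)^d+(9w)^d$. This segment therefore lies in $U_J$, and the integral over it is at least $\sum_{i<n}(\rho_i/2)^d\ge(w/2)^d$.

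\smallskip\noindent\emph{Claim 2: $\sum_{j<k}a_j^{1-1/d}\le C_1a_k$, for some $C_1\ge1$ depending only on $d$.}

The Loomis--Whitney inequality \cite{LW49} states that $|T|^{d-1}$ is at most the product of the measures of the $d$ projections of a compact set $T$ on the coordinate hyperplanes. So one projection of $T_J$ has measure at least $|T_J|^{1-1/d}\ge a_j^{1-1/d}w^{d-1}$. Claim 1 and Fubini's theorem give
\[
\int_{U_J}(\rho/w)^{d-1}\ \ge\ 2^{-d}\,w^d\,a_j^{1-1/d}.
\]
Sum over all $j<k$ and all $J$. The right side becomes $2^{-d}2^{kd}\sum_{j<k}a_j^{1-1/d}$. For each $j$, a point $z$ lies in at most $2\cdot12^d+2$ sets $U_J$, and in none unless $2^j\ge\rho(z)/3$. Since $d\ge2$, the sum of $(\rho(z)/2^j)^{d-1}$ over these $j$ is at most $2\cdot3^{d-1}$. So the left side is $O(|\bigcup U_J|)$. Finally, $\bigcup U_J$ lies in the $2^{k+1}$-neighbourhood of $\Gamma$, which is covered by $2^d$ translates of its $2^k$-neighbourhood. Taking the infimum over $\gamma$ proves the claim.

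\smallskip
Let $c=1/(d2^dC_1)$. For $k\ge1$ we have $\sum_{j<k}(j+1)^{d-1}\ge(k+1)^d/(d2^d)$. Claim 2 therefore gives $a_k\ge(c(k+1))^d$ by induction.

We return to the statement. If $\delta\ge\alpha$, then $\delta\ge2^{-1/\alpha}$. Otherwise take $k\ge0$ with $2^k\le\alpha/\delta<2^{k+1}$. Sliding the intervals of $A$ together only decreases $|u-v|$, so we may assume $A=(0,\alpha^d]$. Then $u\mapsto\gamma(\delta^du)/\delta$, restricted to $(0,2^{kd}]$, is $k$-spread, with image in a cube of side $1/\delta$. Comparing volumes, $c(k+1)2^k\le1/\delta+2^{k+1}\le3/\delta$. Hence $k+1\le6/(c\alpha)$, and $\delta>\alpha2^{-k-1}\ge2^{-(1+6/c)/\alpha}$.
\end{proof}

\section{Perturbed dynamical systems}\label{sec:systems}

\begin{definition}[Margin]
Let $f:X\to X$. A \emph{perturbed trajectory} is a finite sequence $x_0,\dots,x_T$ in $X$. Its \emph{errors} are $e_t=\|x_t-f(x_{t-1})\|$, for $1\le t\le T$. For $1\le p\le\infty$, $x\in X$ and $\emptyset\ne Y\subseteq X$, the \emph{margin} $\mu_p(x,Y)$ is the infimum of the $\ell^p$ norm of $(e_t)$ over the perturbed trajectories with $x_0=x$ and $x_T\in Y$.
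\end{definition}

We have $\mu_\infty\le\mu_p\le1$, and all margins vanish when $Y$ is reachable from $x$. The perturbed reachability relation of \cite{AB01,BB23} is $\mu_\infty(x,Y)=0$. Another norm on $\R^d$ would only change margins by constant factors.

\begin{definition}[Polynomial robustness in $\ell^p$]\label{def:rob}
A language $L\subseteq\{0,1\}^*$ is in $\ROB(d,p)$ if there are a feasible $f:X\to X$, a polynomial $q$, and a polynomial time map sending each word $w$ to a rational point $x_w\in X$ and a target $Y_w$, such that:
\begin{enumerate}
\item if $w\in L$, then $f^t(x_w)\in Y_w$ for some $t\ge0$;
\item if $w\notin L$, then $\mu_p(x_w,Y_w)\ge2^{-q(\ell(w))}$.
\end{enumerate}
\end{definition}

Since targets are open in $X$, reaching one is detected by simulation. Hence $\ROB(d,p)\subseteq\Sigma_1^0$.

\subsection{Comparing margins}

For finite $p$ and fixed $x$, we use the function $h(y)=\mu_p(x,\{y\})^p$. It satisfies
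\begin{equation}\label{eq:h}
h(x)=0,\qquad h(y')\le h(y)+\|y'-f(y)\|^p,\qquad h\ge\mu_p(x,Y)^p\text{ on }Y.
\end{equation}

\begin{theorem}[Robust in $\ell^p$ $\Rightarrow$ robust in $\ell^\infty$]\label{th:compare}
Let $f:X\to X$ be any map, and write $\mu_p=\mu_p(x,Y)$.
\begin{enumerate}
\item If $d<p<\infty$, then $\mu_p\le4\mu_\infty^{1-d/p}$.
\item If $d\ge2$ and $\mu_d>0$, then $\mu_\infty\ge2^{-C_0/\mu_d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $p=d$ for the second item. Assume $V=\mu_p^p>0$, and let $\delta>\mu_\infty$. Take a perturbed trajectory $(x_t)$ from $x$ to $Y$ with errors at most $\delta$. For $u\in(0,V]$, let $s\ge1$ be the first index with $h(x_s)\ge u$, and set $\gamma(u)=x_s$. For $u<v$, \eqref{eq:h} gives
\[
v\le h(\gamma(v))\le h(x_{s-1})+\|\gamma(v)-f(x_{s-1})\|^p\le u+\big(\delta+\|\gamma(u)-\gamma(v)\|\big)^p .
\]
For the second item, apply Lemma~\ref{lem:spread} and let $\delta$ decrease to $\mu_\infty$.

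For the first, we may assume $\mu_\infty<\delta\le1$. Cover $X$ by at most $(2/\delta)^d$ cubes of side $\delta$. The preimage of each under $\gamma$ has diameter at most $(2\delta)^p$. So $V\le(2\delta)^p(2/\delta)^d$, and we conclude in the same way.
\end{proof}

\subsection{Abstraction graphs}

Let now $f$ be feasible, and let $\Lambda-1$ be an integer Lipschitz constant for it. We use a nested version of the graphs of \cite{BB23}. The dyadic \emph{cubes of depth $k$} have side $2^{-k}$. We take them half-open, except on the upper faces of $X$, so that they partition $X$. Inclusion organizes all cubes as a tree.

For $Q$ of depth $k$, a fixed algorithm computes, in time polynomial in $k$, a rational $\tilde f(Q)\in X$ within $\Lambda2^{-k}$ of every point of $f(Q)$. The graph $G_k$ has the cubes of depth $k$ as vertices. It has an edge $Q\to Q'$ iff $\dist(\tilde f(Q),Q')\le3\Lambda2^{-k}$, and $Q'$ is then a \emph{successor} of $Q$. A cube has $O(1)$ successors. For $Q,Q'$ of depth $k$:
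\begin{itemize}
\item[(G1)] if $f(Q)$ meets $Q'$, then $Q\to Q'$;
\item[(G2)] if $Q\to Q'$ and $k\ge1$, their parents satisfy $P\to P'$;
\item[(G3)] if $Q\to Q'$, then $\|y'-f(y)\|\le5\Lambda2^{-k}$ for all $y\in Q$ and $y'\in Q'$.
\end{itemize}
All three follow from the triangle inequality; for (G2), use $\|\tilde f(Q)-\tilde f(P)\|\le3\Lambda2^{-k}$.

\begin{corollary}[Robust $\Rightarrow$ decidable]\label{cor:dec}
Let $f$ be feasible, and assume $p>d$ or $p=d\ge2$. Given a rational $x$ and a target $Y$ such that either $Y$ is reachable from $x$ or $\mu_p(x,Y)>0$, one can decide which holds.
\end{corollary}

\begin{proof}
We may assume $x\notin Y$. Consider paths of $G_k$, with at least one edge, from the cube of $x$ to a cube meeting $Y$. If $Y$ is reachable, there is one for every $k$, by (G1). If $\mu_p>0$, then $\mu_\infty>0$ by Theorem~\ref{th:compare}, and by (G3) there is none once $5\Lambda2^{-k}<\mu_\infty$. So simulate the system and, in parallel, look for a $k$ without such a path.
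\end{proof}

\begin{corollary}[Polynomially robust, $p>d$ $\Rightarrow$ $\PSPACE$]\label{cor:pspace}
If $d<p\le\infty$, then $\ROB(d,p)\subseteq\PSPACE$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:compare}, one value of $k$, polynomial in $\ell(w)$, suffices in the previous proof. Savitch's algorithm \cite{Sav70} searches $G_k$ in space polynomial in $k$.
\end{proof}

\section{Finding witnesses at the critical exponent}\label{sec:critical}

In this section $p=d\ge2$, $f$ is feasible, $x$ is rational and $Y$ is a target. For a family $\W$ of cubes, $[\W]$ denotes its union.

\begin{definition}[Witness]
Assume $x\notin Y$. A \emph{witness} is a finite family $\W$ of cubes, of arbitrary depths, such that $x\in[\W]$ and every successor of a cube of $\W$ is contained in $[\W]\setminus Y$.
\end{definition}

By (G1), a witness proves that $Y$ is not reachable from $x$.

\subsection{Small witnesses exist}

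Assume $\mu_d(x,Y)\ge\varepsilon=2^{-n}$, with $n\ge1$. Let $V=\varepsilon^d$ and $B=(5\Lambda)^d$. The function $h$ of \eqref{eq:h} is only used in the analysis, and is never computed.

Let $h^-(Q)$ be the infimum of $h$ on $Q$, and $h^+(Q)$ its supremum on the union of the successors of $Q$. By (G3) and \eqref{eq:h},
\begin{equation}\label{eq:pm}
h^+(Q)\le h^-(Q)+B|Q| .
\end{equation}
For a \emph{value} $u\in(0,V]$, each cube $Q$ has one of three \emph{types}. It is \emph{high} if $h^-(Q)\ge u$. It is \emph{low} if $h^-(Q)<u$ and $h^+(Q)<u$. Otherwise it is \emph{critical}, which means that $u$ belongs to the interval $I_Q=(h^-(Q),h^+(Q)]$. We have $|I_Q|\le B|Q|$. By (G2), $I_Q\subseteq I_P$ when $Q\subseteq P$, so the ancestors of a critical cube are critical. Set
\[
K=\lceil C_2/\varepsilon\rceil,\qquad N=\lceil4B(K+1)/V\rceil,\qquad N'=2N(2N+1),
\]
where the integer constant $C_2$ ensures $5\Lambda2^{-K}<2^{-2C_0/\varepsilon}$. A value $u$ is \emph{good} if:
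\begin{itemize}
\item[(V1)] no cube of depth $K$ is critical for $u$ (hence no deeper one is);
\item[(V2)] fewer than $N$ cubes of depth at most $K$ are critical for $u$;
\item[(V3)] fewer than $N'$ cubes $Q$ of depth at most $K$ satisfy $|h^-(Q)-u|\le(2N+1)B|Q|$.
\end{itemize}

\begin{lemma}\label{lem:good}
The good values form a finite union of intervals, of measure at least $V/4$.
\end{lemma}

\begin{proof}
The conditions involve finitely many intervals. We show that each fails on a set of measure at most $V/4$.

Let $A$ be the set where (V1) fails. For $u\in A$, choose a critical cube $Q_u$ of depth $K$, and set $\gamma(u)=\tilde f(Q_u)$. Let $u<v$ be in $A$, and take $y\in Q_u$ with $h(y)<u$. The point $f(y)$ is within $\Lambda2^{-K}$ of $\gamma(u)$. All points of the successors of $Q_v$ are within $4\Lambda2^{-K}$ of $\gamma(v)$. So
\[
v\le h^+(Q_v)\le u+\big(5\Lambda2^{-K}+\|\gamma(u)-\gamma(v)\|\big)^d .
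\]
If $|A|\ge V/4$, Lemma~\ref{lem:spread} applies with $\alpha\ge\varepsilon/2$, and contradicts the choice of $K$.

The cubes of depth at most $K$ have total volume $K+1$. So the integrals over $u$ of the numbers counted in (V2) and (V3) are at most $B(K+1)$ and $2(2N+1)B(K+1)$. Markov's inequality concludes.
\end{proof}

\begin{proposition}[Robust in $\ell^d$ $\Rightarrow$ small witness]\label{prop:small}
If $\mu_d(x,Y)\ge\varepsilon$, there is a witness with $O(\varepsilon^{-d-1})$ cubes, of depth $O(1/\varepsilon)$.
\end{proposition}

\begin{proof}
Take a good value $u$. The cube $X$ is critical. Let $\W$ consist of the low children of critical cubes; there are fewer than $2^dN$ of them. By (V1) they cover $\{h<u\}$. This set contains $x$ and all their successors, and it avoids $Y$.
\end{proof}

\subsection{Small witnesses can be sampled}

Let $R=\lceil\log_2N\rceil$. For $0\le r\le R$, set
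\[
\theta_r=\tfrac V4\,(20KN^2)^{r-R},\qquad \pi=\tfrac12(3K)^{-R},\qquad S=\big\lceil2BN\theta_0^{-1}\big\rceil\cdot\big\lceil\log_2(1/\pi)\big\rceil .
\]
For a cube $P$ of depth $K$, let $\mathcal B_k(P)$ be the set of cubes that lie on a closed walk of $G_k$, with at most $2N$ edges (possibly none), through the ancestor of $P$ of depth $k$. By (G2), such walks only use children of cubes of $\mathcal B_{k-1}(P)$. So $\mathcal B_k(P)$ is obtained by a forward and a backward breadth-first search among these children.

The algorithm maintains a \emph{pool} of cubes, initially $\{X\}$, and performs $R$ rounds.

\begin{quote}
\emph{One round.} In each cube present in the pool at the start of the round, draw $S$ independent uniform subcubes $P$ of depth $K$. For each $P$ and for $k=0,\dots,K-1$, compute $\mathcal B_k(P)$. If it has $N'$ cubes or more, abandon $P$. Otherwise add the children of its cubes to the pool.
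\end{quote}

At the end, it repeatedly deletes any cube having a successor that meets $Y$ or is not covered by the remaining cubes. No cube of a witness contained in the pool is ever deleted. So the pool contains a witness iff the remaining cubes cover $x$, and they then form one.

The analysis uses a local form of witness. Let $M$ be a set of cubes of equal depth, and let $a\le b$ be values. An \emph{$(a,b)$-cut of $M$} is a finite family $\W$ of subcubes of cubes of $M$ such that:
\begin{itemize}
\item[(C1)] $[M]\cap\{h<a\}\subseteq[\W]$;
\item[(C2)] $h^+(Q)<b$ for all $Q\in\W$;
\item[(C3)] every successor of a cube of $\W$ that lies in $[M]$ lies in $[\W]$.
\end{itemize}
It is an \emph{$E$-cut} if $a,b\in E$. By \eqref{eq:h}, any cut of $\{X\}$ is a witness. If no cube of $M$ is critical for $u$, its low cubes form a $(u,u)$-cut.

The idea of the next lemma is that one lucky sample reveals a whole branch of strongly connected components of critical cubes. What hangs off this branch splits into problems of half the size, as in a heavy path decomposition \cite{ST83}. These problems are solved at different values, which are reserved in advance in the order needed to glue the solutions.

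\begin{lemma}\label{lem:cut}
Let $0\le r\le R$. Let $M$ be a set of at most $N$ cubes of depth $k_0\le K$. Let $E$ be a finite union of intervals of good values, with $|E|\ge\theta_r2^{-dk_0}$. Assume that, for each $u\in E$, fewer than $2^r$ subcubes of cubes of $M$ (these cubes included) are critical. If the pool contains $M$, then after $r$ more rounds it contains an $E$-cut of $M$, with probability at least $1-(3K)^r\pi$.
\end{lemma}

\begin{proof}
If, for some $u\in E$, no cube of $M$ is critical, the pool already contains a cut. This settles $r=0$. We assume that this does not happen, and argue by induction on $r$.

\smallskip\noindent\emph{The branch of a value.} For $u\in E$, let $C_{k_0}(u)=M$. Suppose that a set $C_k(u)$ of cubes of depth $k$ is defined. If none of them is critical, stop and set $k(u)=k$. Otherwise, consider the subgraph of $G_k$ induced by the critical cubes of $C_k(u)$. List its strongly connected components so that edges never go backwards, by a rule depending only on this subgraph.

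Weigh each component by the number of critical subcubes of its cubes. Let $M_k(u)$ be the first component at which the cumulated weight reaches half of the total. Let $A_k(u)$ be the union of the earlier components, and $Z_k(u)$ that of the later ones. Each of these two sets has weight less than $2^{r-1}$, and fewer than $N$ cubes by (V2). Let $C_{k+1}(u)$ be the set of children of cubes of $M_k(u)$. By (V1), $k_0<k(u)\le K$. All these objects are piecewise constant in $u$.

\smallskip\noindent\emph{Reserving values.} We remove values from $E$ in steps $k=k_0,\dots,K-1$. At step $k$, divide the remaining values with $k(u)>k$ into \emph{classes}. Two values are in the same class if they have the same $M_k$, and give the same type to every subcube of $M$ of depth at most $k$. They then have the same $C_j,A_j,M_j,Z_j$ for all $j\le k$, because $M_j$ is the component containing the ancestors of $M_k$. In particular, a class of step $k+1$ is contained in a class of step $k$.

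Let $\tau_k=\theta_{r-1}2^{-dk}$. A class of measure at most $2\tau_k$ is removed entirely. From any other class $F$, remove an initial part $F^-$ and a final part $F^+$, each of measure $\tau_k$. Let $E'$ be what remains after all steps.

\smallskip\noindent\emph{Claim 1: $|E'|\ge\theta_r2^{-dk_0}/2$.}

There are at most $2N2^{d(k-k_0)}$ subcubes of $M$ of depth at most $k$, and the type of each changes at most twice as $u$ grows. So there are at most $5N2^{d(k-k_0)}$ assignments of types. Given the assignment, $M_k$ is determined by any one of its cubes, which is critical. This leaves fewer than $N$ choices. Step $k$ thus removes measure at most $10N^2\theta_{r-1}2^{-dk_0}$. There are at most $K$ steps, and $\theta_r=20KN^2\theta_{r-1}$.

\smallskip\noindent\emph{Claim 2: with probability at least $1-\pi$, after one round there is $u\in E'$ such that the pool contains all the sets $C_k(u)$.}

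Let $\Omega$ be the union of the cubes of $M_{k(u)-1}(u)$, over all $u\in E'$. The intervals $I_Q$ of the maximal cubes among these cover $E'$. Hence $|E'|\le B|\Omega|$. By Claim 1, $\Omega$ occupies a fraction at least $\theta_0/(2BN)$ of some cube of $M$. So, with probability at least $1-\pi$, some sample $P$ lies in a cube of $M_{k(u)-1}(u)$ for some $u\in E'$.

For $0\le k<k(u)$, the ancestor $P_k$ of $P$ of depth $k$ is then critical for $u$, so $|h^-(P_k)-u|\le B2^{-dk}$. By \eqref{eq:pm}, $h^-$ increases by at most $B2^{-dk}$ along an edge of $G_k$. Therefore every $Q\in\mathcal B_k(P)$ satisfies $|h^-(Q)-h^-(P_k)|\le2NB2^{-dk}$. By (V3), $P$ is not abandoned at any depth $k<k(u)$. For $k_0\le k<k(u)$, the set $M_k(u)$ contains $P_k$, is strongly connected, and has fewer than $N$ cubes. So $M_k(u)\subseteq\mathcal B_k(P)$, and $C_{k+1}(u)$ enters the pool.

\smallskip
Fix such a $u$, and drop it from the notation. For $k_0\le k<k(u)$, let $F_k$ be its class at step $k$. The induction hypothesis applies to $A_k$ with the values $F_k^-$, and to $Z_k$ with the values $F_k^+$. The remaining $r-1$ rounds use fresh randomness. So the probability that the first round fails, or that one of these at most $2K$ cuts is missing at the end, is at most $\pi+2K(3K)^{r-1}\pi\le(3K)^r\pi$. Assume that they are all present.

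\smallskip\noindent\emph{Claim 3: for $k_0\le k<k(u)$, the pool contains an $F_k$-cut of $C_k$.}

We argue by downward induction. The pool contains an $(a_2,b_2)$-cut $\W_2$ of $C_{k+1}$, with $a_2,b_2\in F_k\setminus(F_k^-\cup F_k^+)$. Indeed, if $k+1=k(u)$ we take the $(u,u)$-cut made of the low cubes, and otherwise an $F_{k+1}$-cut. This is also a cut of $M_k$. Let $\W_1$ and $\W_3$ be the above $(a_1,b_1)$-cut of $A_k$ and $(a_3,b_3)$-cut of $Z_k$. Then
\[
a_1\le b_1\le a_2\le b_2\le a_3\le b_3,
\]
and these six values give the same types to the cubes of $C_k$. Call $A_k,M_k,Z_k$ the parts $1,2,3$. Let $\W$ consist of $\W_1\cup\W_2\cup\W_3$ and the low cubes of $C_k$. We check that it is an $(a_1,b_3)$-cut of $C_k$.

A point of $[C_k]$ with $h<a_1$ lies either in a low cube or in some part $i$, and in the latter case in $[\W_i]$. This gives (C1). Condition (C2) is clear.

For (C3), let $Q'\subseteq[C_k]$ be a successor of $Q\in\W$. If $Q$ is a low cube of $C_k$, then $h<a_1$ on $Q'$, and (C1) applies. Otherwise $Q\in\W_i$ for some $i$, and $h<b_i$ on $Q'$. The cube of $C_k$ containing $Q'$ is then not high. If it is low, we are done. If it is critical, it belongs to a part $i'\ge i$, by (G2) and the order of the components. If $i'=i$, use (C3) for $\W_i$. If $i'>i$, then $b_i\le a_{i'}$, and we use (C1) for $\W_{i'}$.

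\smallskip
Claim 3 for $k=k_0$ proves the lemma.
\end{proof}

\begin{theorem}[Robust in $\ell^d$ $\Rightarrow$ witness found by sampling]\label{th:random}
Let $d\ge2$ and let $f$ be feasible. There is a randomized algorithm that, given a rational $x$, a target $Y$ and $n\ge1$, runs in time $2^{O(n^3)}(\ell(x)+\ell(Y))^{O(1)}$, and either outputs a witness or gives up. If $\mu_d(x,Y)\ge2^{-n}$, it outputs a witness with probability at least $1/2$. It uses $f$ only through a Lipschitz constant and approximate evaluations.
\end{theorem}

\begin{proof}
Give up if $x\in Y$, and otherwise run the above algorithm. The success probability follows from Lemma~\ref{lem:good} and from Lemma~\ref{lem:cut}, with $r=R$, $M=\{X\}$ and $E$ the set of good values.

For the running time, $K,N,N'$ are $2^{O(n)}$. So $R=O(n)$ and $S=2^{O(n^2)}$. On any input, a round multiplies the size of the pool by at most $1+2^dSKN'$. The final pool has $2^{O(n^3)}$ cubes, all of depth at most $K$, and all operations take time polynomial in these quantities and in the size of the input.
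\end{proof}

\begin{corollary}[Polynomially robust, $p=d\ge2$ $\Rightarrow$ $\coREXP$]\label{cor:corexp}
If $d\ge2$, then $\ROB(d,d)\subseteq\coREXP$.
\end{corollary}

\begin{proof}
Run the algorithm on $x_w$ and $Y_w$, with a polynomially bounded $n\ge q(\ell(w))$. Reject iff it finds a witness.
\end{proof}

\section{Embedding computations}\label{sec:embed}

We turn to the converse inclusions. We first reduce them to building one map per word. For a map $\R^d\to X$, margins are defined with perturbed trajectories in $\R^d$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $f_w:\R^d\to X$, for $w\in\{0,1\}^*$, have a common Lipschitz constant. Assume that $f_w(y)$ is computable within $2^{-n}$ in time polynomial in $\ell(w)$, $\ell(y)$ and $n$. Let $x_w\in X$ be rational points, and $Y_w$ open rational balls centred in $X$ of radius at most $1$, both computable in polynomial time. If conditions 1 and 2 of Definition~\ref{def:rob} hold with $f_w$ in place of $f$, then $L\in\ROB(d,p)$.
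\end{lemma}

\begin{proof}
On $[-2,3]^d$, consider $(1-\chi)f_w+\chi\,\mathrm{id}$, where $\chi$ is the distance to $[-1,2]^d$. This map sends the cube into itself, equals $f_w$ on $[-1,2]^d$, and fixes the boundary pointwise. Let $a$ be the integer written $1w$ in binary. Transport the map, with $x_w$ and $Y_w$, by a homothety onto the cube
\[
\big[\tfrac1{a+1},\tfrac1a\big]\times\big[0,\tfrac1{a(a+1)}\big]^{d-1}.
\]
The ratio is $s_w\ge2^{-2\ell(w)-5}$. These cubes have disjoint interiors. Let $f$ be the identity outside them.

Then $f-\mathrm{id}$ is a sum of uniformly Lipschitz functions that are nonzero on disjoint sets, so $f$ is Lipschitz. It is feasible, since $a$ can be read from the first coordinate of the argument. A perturbed trajectory from the copy of $x_w$ with errors less than $s_w$ stays in the copy of $[-1,2]^d$. So the margin for $f$ is at least $s_w$ times the margin for $f_w$.
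\end{proof}

\subsection{The case of the line}

\begin{proposition}\label{prop:line}
$\PSPACE\subseteq\ROB(d,p)$ for all $d\ge1$ and $1\le p\le\infty$. Moreover, $\Sigma_1^0\subseteq\ROB(1,1)$.
\end{proposition}

\begin{proof}
Take a one-tape deterministic machine deciding $L$ in polynomial space. Write its successive configurations on $w$ one after the other, padded to a common length, and repeat the last one forever. For some polynomially bounded $m$, each letter of this sequence is a polynomial time function $G$ of the $m$ preceding letters. Extend $G$ to all words of length $m$. Add a letter $\top$, and let $G$ return $\top$ on words containing $\top$ or the accepting state. The map $F(c_1\dots c_m)=c_2\dots c_mG(c)$ then leads from the initial word to $\top^m$ iff $w\in L$.

Identify the letters with the digits $0,2,\dots,b-2$, and let $\langle c\rangle=\sum_ic_ib^{-i}$. If $c$ and $c'$ first differ at position $i$, their codes are at distance at least $b^{-i}$, and the codes of $F(c)$ and $F(c')$ are at distance at most $b^{2-i}$. Let $f_w$ be equal to $\langle F(c)\rangle$ on the $b^{-m}/4$-neighbourhood of each $\langle c\rangle$, affine between consecutive neighbourhoods, and constant beyond the extreme ones. It is $2b^2$-Lipschitz, and computable in polynomial time.

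Let $x_w$ be the code of the initial word, and $Y_w$ the ball of radius $b^{-m}/4$ around $\langle\top^m\rangle$. Errors of size at most $b^{-m}/4$ are erased at the next step. So $\mu_p\ge\mu_\infty\ge b^{-m}/4$ when $w\notin L$. In dimension $d$, apply $f_w$ to the first coordinate and send the others to $0$. Lemma~\ref{lem:glue} concludes.

For the second statement, let a machine halt exactly on $L$, in time $T(w)\le\infty$. Let $f_w(y)$ be the point of $[0,1]$ nearest to $y+2^{-T(w)}$, with $x_w=0$ and $Y_w=(1/2,3/2)$. To evaluate $f_w$ within $2^{-n}$, simulate $n$ steps. The target is reached if $T(w)<\infty$, and $\mu_1\ge1/2$ otherwise.
\end{proof}

\subsection{The case of higher dimensions}

For $p>1$, crossing a segment of fixed points by many small errors costs arbitrarily little, so the last construction fails. We replace the segment by a curve that is rough at all scales. Let $d\ge2$. We treat two regimes together.
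\begin{itemize}
\item \emph{Subcritical}, $1\le p<d$: fix a rational $\beta$ with $3^{-d/p}\le\beta<1/3$, and set $\kappa=(1-3\beta)/(2\beta)$ and $H=\infty$.
\item \emph{Critical}, $p=d$: take an integer $H\ge1$, and set $\beta=1/3$ and $\kappa=3/(2H)$.
\end{itemize}
In both, $\beta^p\ge3^{-d}$. Constants below depend only on $d$, $p$ and $\beta$, and not on $H$.

\paragraph*{Boxes and links.}
Start from $[0,1]$. At each stage $n$ with $1\le n\le H$, remove from each interval two open \emph{gaps} of length $\kappa\beta^n$, leaving three closed intervals of equal length. This length is $\beta^n$ in the subcritical regime. It is $3^{-n}(1-n/H)$ in the critical regime, where the last intervals are points. Let $\mathcal C$ be the remaining set.

The \emph{box} of level $0$ is $X$, with \emph{entry} $(0,\dots,0)$ and \emph{exit} $(1,\dots,1)$. For $k=(n-1)d+i$ with $1\le i\le d$, the boxes of level $k$ are obtained by cutting each box of level $k-1$ in three along coordinate $i$, by removing the gaps of stage $n$. These gaps have length
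\[
g_k=\kappa\beta^{\lceil k/d\rceil}.
\]
Order the three children starting from the entry of the parent, which is also the entry of the first child. The exit of a child is the corner opposite to its entry. From the exit of each of the first two children, a closed segment parallel to axis $i$ crosses the gap, and its end is the entry of the next child. This segment is a \emph{link} of level $k$. The other coordinates change side three times, so the exit of the third child is that of the parent.

The boxes of level $k$ are thus ordered as $Q_{k,1},\dots,Q_{k,3^k}$, and any two are at distance at least $g_k$. The links of level at most $k$ are exactly the segments $\sigma_{k,j}$ from the exit of $Q_{k,j}$ to the entry of $Q_{k,j+1}$. Every other link lies inside a box of level $k$. We set $\sigma_{k,0}=\sigma_{k,3^k}=\emptyset$. For a box $Q$ of level $k\ge1$, let $U(Q)$ be its closed $g_k/3$-neighbourhood.

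\paragraph*{A map following the links.}
Let $\varphi:\R\to[0,1]$ be the identity on $\mathcal C$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On each gap, it sends the two outer thirds to the nearest endpoint, and stretches the middle third affinely over the gap. It is nondecreasing and $3$-Lipschitz. Let $\Phi$ apply $\varphi$ to each coordinate. Then $\Phi(U(Q))\subseteq Q$ for every box $Q$ of level at least $1$.

Let $\sigma$ be a link from $P$ to $P+g\vec e$, with $\vec e$ a unit vector. Write
\[
y=P+s\vec e+\eta,\qquad \Phi(y)=P+s'\vec e+\eta',\qquad m=\min(s,g-s),
\]
with $\eta,\eta'$ orthogonal to $\vec e$. The \emph{spindle} of $\sigma$ is the open convex set $\{\|\eta\|<m\}$.

Spindles are pairwise disjoint. Indeed, let $y$ be in the spindle of a link of level $k$ along axis $i$. Then $\dist(y_i,\mathcal C)=m$, and all other coordinates of $y$ are closer to $\mathcal C$. So $y$ determines $i$, the gap and $k$. The box of level $k-1$ containing the link is the only one at distance less than $g_k/2$ from $y$, and it has only one link across this gap.

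On the spindle of $\sigma$, let $\lambda=\|\eta\|/m$, $\xi=\min(2\lambda,1)$, $\zeta=\max(2\lambda-1,0)$, and
\begin{equation}\label{eq:f0}
f_0(y)=P+\big(\xi s'+(1-\xi)\min(3s,g)\big)\vec e+\zeta\eta' .
\end{equation}
Outside the spindles, let $f_0=\Phi$. Then $f_0$ takes its values in $X$. It sends the points with $\lambda\le1/2$ into $\sigma$, and it acts on $\sigma$ as $s\mapsto\min(3s,g)$.

\paragraph*{Gates.}
We now choose a level $K$, unrelated to the depth $K$ of Section~\ref{sec:critical}. In the critical regime, $K=dH$. In the subcritical regime, $K$ is a positive multiple of $d$, or $\infty$. If $K=\infty$, set $f=f_0$ and $g_K=0$.

If $K$ is finite, the boxes of level $K$ have diameter $O(g_K)$. Declare each of them \emph{enabled} or \emph{disabled}. If $Q$ is enabled and has an outgoing link, from $P$ to $P+g\vec e$, let $t_Q=P+3^{-a}g\vec e$, with $a\ge1$ the least integer such that $3^{-a}g\le g_K/3$. Otherwise let $t_Q$ be the entry of $Q$. On each of the disjoint sets $U(Q)$, define
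\[
D(y)=y+\min\big(1,\,2-6\dist(y,Q)/g_K\big)\,(t_Q-y).
\]
Let $D$ be the identity elsewhere, and set $f=f_0\circ D$. By convexity, $D(U(Q))\subseteq U(Q)$.

\begin{lemma}\label{lem:feasible}
The maps $f_0$ and $f$ are $O(1)$-Lipschitz, and $\|f-f_0\|=O(3^{-K/d})$ uniformly. The point $f_0(y)$ is computable within $2^{-n}$ in time polynomial in $n$, $\ell(y)$ and, in the critical regime, $\log H$. For finite $K$, the point $D(y)$ is computable in time polynomial in $K$ and $\ell(y)$, from the status of at most one box.
\end{lemma}

\begin{proof}
On a spindle,
\[
f_0-\Phi=(1-\xi)(\min(3s,g)-s')\,\vec e-(1-\zeta)\eta' .
\]
The quantities $\min(3s,g)-s'$ and $\eta'$ are $O(1)$-Lipschitz, and have size at most $3m$. For $\eta'$, this holds because $\varphi$ fixes the coordinates of $P$. The local Lipschitz constants of $\xi$ and $\zeta$ are $O(1/m)$. So $f_0-\Phi$ is $O(1)$-Lipschitz on the spindle, and it tends to $0$ at its boundary. As spindles are disjoint, $f_0$ is $O(1)$-Lipschitz.

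The sets $U(Q)$ of level $K$ have diameter $O(g_K)$. So $D$ is $O(1)$-Lipschitz, and it moves points by $O(g_K)=O(3^{-K/d})$.

Ignoring the gaps and spindles of stages beyond $n'$ changes $f_0$ by $O(3^{-n'})$. The gaps of earlier stages containing the coordinates of $y$ are found by following the construction. The spindle of such a stage, or the set $U(Q)$, that contains $y$ is found by descending through the boxes. At each level, at most one box is close enough to $y$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $k$ be an integer with $1\le k\le K$.
\begin{enumerate}
\item If $y\in U(Q_{k,j})$, then $f(y)\in\sigma_{k,j-1}\cup Q_{k,j}\cup\sigma_{k,j}$.
\item If $\dist(y,\sigma_{k,j})\le g_k/12$, then $y\in U(Q_{k,j})\cup U(Q_{k,j+1})$ or $f(y)\in\sigma_{k,j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Write $Q=Q_{k,j}$. If $Q'$ has level $K$ and $U(Q')$ meets $U(Q)$, then $\dist(Q,Q')<g_k$. So $Q'\subseteq Q$ and $U(Q')\subseteq U(Q)$. Hence $D$ preserves $U(Q)$, and it suffices to consider $f_0$. As $\Phi(y)\in Q$, we may assume that $y$ is in the spindle of a link $\sigma$, say along axis $i$.

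Suppose that $\sigma$ has level greater than $k$. It lies in a box of level $k$ at distance less than $g_k/2$ from $y$, which must be $Q$. Each coordinate of $f_0(y)$ lies between the corresponding coordinates of $\Phi(y)$ and of a point of $\sigma$. So $f_0(y)\in Q$.

Suppose that $\sigma$ has level at most $k$. Its gap is disjoint from the $i$th side of $Q$, so $m\le g_k/3$. The nearest endpoint $P^*$ of $\sigma$ is within $m$ of $y$, and belongs to a box of level $k$, which must be $Q$. So $\sigma$ is $\sigma_{k,j-1}$ or $\sigma_{k,j}$. Moreover, $\Phi(y)$ and $P^*$ have the same $i$th coordinate. If $\lambda\le1/2$, then $f_0(y)\in\sigma$. Otherwise $\xi=1$, and $f_0(y)$ lies on the segment $[P^*,\Phi(y)]\subseteq Q$.

2. If $y$ is in neither neighbourhood, then $m>g_k/3$ and $\|\eta\|\le g_k/12$, so $\lambda<1/4$. The coordinate of $y$ along the link is at distance more than $g_K/3$ from the corresponding side of every box of level $K$. So $f(y)=f_0(y)\in\sigma_{k,j}$.
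\end{proof}

Progress along the curve is measured by the \emph{rank}
\[
\rk(z)=\inf\Big(\{1\}\cup\{j3^{-k}:\ 1\le k\le K,\ z\in Q_{k,j}\cup\sigma_{k,j}\}\Big).
\]

\begin{lemma}\label{lem:rank}
If $k$ is an integer with $1\le k\le K$ and $\|y-z\|\le g_k/12$, then $\rk(f(y))\le\rk(z)+2\cdot3^{-k}$.
\end{lemma}

\begin{proof}
Let $z\in Q_{k',j'}\cup\sigma_{k',j'}$. If $k'<k$ and $z\in Q_{k',j'}$, Lemma~\ref{lem:local} at level $k'$ gives $\rk(f(y))\le j'3^{-k'}$. In all other cases, $z\in Q_{k,j}\cup\sigma_{k,j}$ for $j=\lceil j'3^{k-k'}\rceil$. Lemma~\ref{lem:local} then gives $\rk(f(y))\le(j+1)3^{-k}\le j'3^{-k'}+2\cdot3^{-k}$. Take the infimum over $(k',j')$.
\end{proof}

Let $Y$ be the open ball of radius $g_1/3$ around the entry of $Q_{1,3}$. The \emph{middle boxes} are the $Q_{K,j}$ with $3^{K-1}<j\le2\cdot3^{K-1}$.

\begin{proposition}\label{prop:barrier}
There is a constant $c>0$ such that:
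\begin{enumerate}
\item if $K$ is finite and all boxes are enabled, then $Y$ is reachable from $0$;
\item in the subcritical regime with $K=\infty$, we have $\mu_p(0,Y)\ge c$;
\item in the critical regime, if at least a quarter of the middle boxes are disabled, then $\mu_d(0,Y)\ge c/H$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Consider a box of level $K$ with an outgoing link. Its entry is sent by $D$ to $P+3^{-a}g\vec e$, hence by $f$ to $P+3^{1-a}g\vec e$. By minimality of $a$, the map $D$ fixes the points $P+3^{-b}g\vec e$ for $1\le b<a$. So $f$ triples $s$ until it reaches the entry of the next box. The trajectory of $0$ thus visits all entries of level $K$, including that of $Q_{1,3}$.

For 2 and 3, take a perturbed trajectory $x_0=0,\dots,x_T\in Y$. We may assume that all errors are at most $g_1/12=\kappa\beta/12$, since otherwise the bound holds. Set $z_0=0$, $e_0=0$ and $z_{t+1}=f(x_t)$, so that $\|x_t-z_t\|=e_t$. We have $\rk(z_0)\le1/3$. The point $z_T$ is at distance less than $g_1$ from $Q_{1,3}$. So it is not in $Q_{1,1}\cup\sigma_{1,1}\cup Q_{1,2}$, and $\rk(z_T)\ge2/3$.

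Suppose that $e_t>g_K/12$, and let $k<K$ be the largest level with $e_t\le g_k/12$. Then $(12e_t)^p>g_{k+1}^p\ge\kappa^p3^{-k-d}$. Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:gain}
\rk(z_{t+1})-\rk(z_t)\le2\cdot3^d\,(12e_t/\kappa)^p .
\end{equation}

2. If $K=\infty$, \eqref{eq:gain} also holds when $e_t=0$, by letting $k\to\infty$ in Lemma~\ref{lem:rank}. Summing over $t$ gives the bound.

3. Ranks are now multiples of $3^{-K}$. Let $Q_{K,j}=\{v\}$ be a disabled middle box.

\smallskip\noindent\emph{Claim: if $\rk(z)<j3^{-K}$ and $\|y-z\|\le g_K/12$, then $\rk(f(y))<j3^{-K}$.}

The point $z$ lies in a box $Q_{k',j'}$ with $j'3^{-k'}<j3^{-K}$, or in a link $\sigma_{K,j'}$ with $j'<j$. Lemma~\ref{lem:local} concludes, unless $z\in\sigma_{K,j-1}$ and $y\in U(\{v\})$. Consider this case. If $\|y-v\|\le g_K/6$, then $f(y)=f_0(v)=v$. Otherwise $m=\|y-v\|>g_K/6$ and $\|\eta\|\le g_K/12$. So $y$ is in the spindle of $\sigma_{K,j-1}$, with $\lambda\le1/2$. The map $D$ moves $y$ straight towards $v$, which preserves $\lambda$. In both cases $f(y)\in\sigma_{K,j-1}$, which proves the claim.

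\smallskip
For each disabled middle box, there is a step $t$ with $\rk(z_t)<j3^{-K}\le\rk(z_{t+1})$. By the claim, $e_t>g_K/12$. By \eqref{eq:gain}, this step serves at most $3^K\cdot2\cdot3^d(12e_t/\kappa)^d$ indices $j$. There are at least $3^K/12$ indices to serve. Hence $\sum_te_t^d=\Omega(\kappa^d)=\Omega(H^{-d})$.
\end{proof}

\begin{theorem}[Robust, $p<d$ $\not\Rightarrow$ decidable]\label{th:ce}
If $1\le p<d$, then $\Sigma_1^0\subseteq\ROB(d,p)$.
\end{theorem}

\begin{proof}
Let a machine halt exactly on $L$, in time $T(w)\in[1,\infty]$. Let $f_w$ be the subcritical map with $K=dT(w)$, all boxes being enabled when $K$ is finite. To evaluate it within $2^{-n}$, simulate $n+O(1)$ steps. If the machine has halted, $K=O(n)$ is known. If not, $f_0$ is a sufficient approximation, by Lemma~\ref{lem:feasible}. Proposition~\ref{prop:barrier} and Lemma~\ref{lem:glue} conclude.
\end{proof}

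\begin{theorem}[$\coREXP$ $\Rightarrow$ polynomially robust, $p=d\ge2$]\label{th:hard}
If $d\ge2$, then $\coREXP\subseteq\ROB(d,d)$.
\end{theorem}

\begin{proof}
Take a randomized machine for $L$ that runs in time $H=2^{q(\ell(w))}$ and reads a random string of $H$ bits. Let $f_w$ be the critical map with this $H$. Enable $Q_{K,j}$ iff the machine accepts $w$ with the random string $j\bmod2^H$.

If $w\in L$, all boxes are enabled. Suppose $w\notin L$. The middle indices are $3^{K-1}\ge2^H$ consecutive integers, so each residue occurs at least $3^{K-1}/2^{H+1}$ times among them. Hence at least a quarter of the middle boxes are disabled, and $\mu_d\ge c2^{-q(\ell(w))}$ by Proposition~\ref{prop:barrier}.

It remains to evaluate $f_w$ within $2^{-n}$. If $H$ exceeds $n$ by a suitable constant, $f_0$ is a sufficient approximation, and it is computed in time polynomial in $n$, $\ell(y)$ and $\log H$. Otherwise $H=O(n)$, and there is time to compute $D$, including one run of the machine. Lemma~\ref{lem:glue} concludes.
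\end{proof}

\section{Relating complexity to dimension}\label{sec:final}

\begin{theorem}[Polynomially robust in $\ell^p$ $\Leftrightarrow$ $\PSPACE$, $\coREXP$ or c.e.]\label{th:main}
Let $d\ge1$ and $1\le p\le\infty$. The class $\ROB(d,p)$ of Definition~\ref{def:rob} is equal to $\PSPACE$ if $p>d$, to $\coREXP$ if $p=d\ge2$, and to $\Sigma_1^0$ if $p<d$ or $p=d=1$.
\end{theorem}

\begin{proof}
For $p>d$, use Corollary~\ref{cor:pspace} and Proposition~\ref{prop:line}. For $p=d\ge2$, use Corollary~\ref{cor:corexp} and Theorem~\ref{th:hard}. In the other cases, use $\ROB(d,p)\subseteq\Sigma_1^0$, Theorem~\ref{th:ce} and Proposition~\ref{prop:line}.
\end{proof}

We have $\PSPACE\subseteq\operatorname{EXP}\subseteq\coREXP$, and neither inclusion is known to be strict. The next two statements are unconditional.

\begin{corollary}[The rate of Theorem~\ref{th:compare} is optimal at $p=d$]
Let $d\ge2$. For every $H\ge1$ there are an $O(1)$-Lipschitz map of $X$, a point and a target with $\mu_d\ge c/H$ and $\mu_\infty=O(3^{-H})$.
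\end{corollary}

\begin{proof}
Restrict to $X$ the critical map with all boxes disabled. By Lemma~\ref{lem:feasible}, the trajectory of $0$ under the map with all boxes enabled is a perturbed trajectory of it, with errors $O(3^{-H})$. Apply Proposition~\ref{prop:barrier}.
\end{proof}

\begin{corollary}[Randomness is needed for black box systems]
Let $d\ge2$. Consider maps of $X$ given by an evaluation oracle, with a fixed, sufficiently large Lipschitz constant. Assume that either $Y$ is reachable from $x$, or $\mu_d(x,Y)\ge\varepsilon$. As $\varepsilon\to0$, a randomized algorithm decides which holds, with one-sided error, using $2^{O(\log^3(1/\varepsilon))}$ evaluations. Every deterministic algorithm needs $2^{\Omega(1/\varepsilon)}$ evaluations in the worst case.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:random}. For the lower bound, let $H=\lfloor c/\varepsilon\rfloor$, and answer according to the critical map with all boxes enabled. Each answer depends on the status of at most one box. After fewer than $3^{dH-1}/2$ evaluations, half of the middle boxes can still be disabled without changing any answer. By Proposition~\ref{prop:barrier}, both outcomes remain possible.
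\end{proof}

These results delimit the correspondence between space and precision. Above the critical exponent, the way errors are added up does not matter. At the critical exponent, the two measures proposed in \cite{BB23} separate. Exponentially many bits of precision may be needed, while there is still a witness whose number of cubes has polynomial logarithm (Proposition~\ref{prop:small}). The difficulty is then to find where the precision must be spent, and this is what sampling does.

Our lower bounds use general feasible maps, and establish robustness on the encoded inputs only. We do not know whether Theorem~\ref{th:main} remains true for piecewise affine maps with finitely many pieces, or for polynomial maps. Theorem~\ref{th:compare} applies to them, but their threshold could be lower than $d$. We also leave open the case of continuous time.

\end{document}
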